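\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\title{Cooperative Data Exchange with Several Unreliable Clients:\\
Exact Solutions for Random Instances and the Limits of Closed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ clients, each holding each of $K$ packets independently with
probability $\alpha$, exchange coded packets over a broadcast channel, and that
the transmissions of an unknown set of $M$ clients may be erased. Heidarzadeh
and Sprintson found the minimum number of transmissions in closed form for
$M=1$, approximated it within $o(K)$ for $M\ge2$, and left the exact solution
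for $M\ge2$ open. For divisible packets we determine the minimum for every $M$,
with a failure probability that is exponentially small in $K$ for fixed $N$.
It is given by an optimal fractional matching in a hypergraph, and for $M=2$,
$N\ge6$ by an assignment problem. When $M\le\beta N$ for a constant
$\beta<\alpha$, and $C\ln N\le K\le e^{(\alpha-\beta)^2N}$ for a suitable
constant $C$, we give a closed-form schedule that is exactly optimal with
probability tending to $1$. In contrast, for each $M\ge2$ and all sufficiently
large fixed $N$, no formula of size polynomial in $N$, built from linear
combinations and maxima or from a bounded number of sorting steps, has error
$o(\sqrt K)$ in probability. In this last regime, for $M\ge3$ and with
probability bounded away from zero, the minimum is attained only if packets
are split into $2^{\Omega(N)}$ chunks.
\end{abstract}

\section{Introduction}
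A file of $K$ packets is scattered among $N$ clients with a common broadcast
channel. The \emph{cooperative data exchange problem}~\cite{RSS} asks for the
fewest coded transmissions that give every client the whole file.

We study the version introduced by Heidarzadeh and Sprintson~\cite{HS}, in
which $M$ clients are unreliable and anything they send may be erased. The
number of transmissions of each client is fixed without knowing who is
unreliable. The requirement, called \emph{robust recovery}, is that every
reliable client learns all packets that some reliable client holds. This
models, for example, clients that depart in the middle of a session.

\subsection{Related Work}
For $M=0$, arbitrary instances can be solved in polynomial
time~\cite{CW,MP,LG}, and Courtade, Xie and Wesel~\cite{CXW} found a closed
form for randomly distributed packets. For the same distribution, with $N$
fixed and $K\to\infty$, Heidarzadeh and Sprintson~\cite{HS} gave a closed form
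that is exact for $M=1$, and another that is within $o(K)$ of the optimum for
every $M$. They posed the extension of the exact result to $M\ge2$ as an open
problem. Their later paper~\cite{HS2} concerns clients that may also inject
errors. Its abstract reports NP-hardness for arbitrary instances and a
linear-time algorithm for random instances with one adversary, and mentions an
extension to more adversaries. We do not use that paper.

Several of our tools are borrowed. Solving only the constraints with the most
senders and then checking the others is the method of~\cite{CXW,HS}. The use
of the dual program for omniscience rates goes back to~\cite{CN}. Proving lower
bounds by counting linear pieces along a line is an idea of
Mulmuley~\cite{Mul}; see also~\cite{MS,Tel}. Our hard instances are built from
Carstensen's parametric shortest paths~\cite{Car,MS,GR} and from Yarotsky's
sawtooth approximation of a parabola~\cite{Yar}, which was brought into
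mathematical programming in~\cite{BHH}.

\subsection{Our Contributions}
For randomly distributed divisible packets, we replace the approximation
of~\cite{HS} by an exact formula for every $M$, with an explicit bound on the
failure probability. For $N\ge M(M+1)$ the formula is a minimum-cost fractional
matching on sets of $M$ clients. This problem is solved by sorting when $M=1$,
which explains the result of~\cite{HS}, and is an assignment problem when
$M=2$.

We then ask whether a closed form exists for $M\ge2$. It does if $M/N$ is
bounded below the holding probability $\alpha$ and $K$ lies between
logarithmic and exponential bounds in $N$. In the regime of~\cite{HS}, where
$N$ is fixed and $K\to\infty$, it does not once $N$ is large. The latter
statement is unconditional and applies to a class of formulas
(Definition~\ref{def:order}) that includes those of~\cite{CXW,HS}. In the same
regime we show that the $N-M-1$ chunks per packet used in~\cite{HS} do not
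always suffice to attain the optimum.

\section{Problem Setup and Definitions}
Let $1\le M\le N-2$ and $[N]=\{1,\dots,N\}$, and put
\[
L=M+1,\qquad P=N-L,\qquad Q=\lceil N/L\rceil-1 .
\]
Note that $1\le Q\le P$. The letters $I$ and $T$ always denote subsets of $[N]$
of sizes $M$ and $L$, respectively. For $x\in\mathbb R^N$ we write
$x(S)=\sum_{i\in S}x_i$, and for real $t$ we write $t^+=\max\{t,0\}$.

Fix $0<\alpha<1$ and let $q=1-\alpha$. The sets of holders of the $K$ packets
are independent. Each contains every client independently with probability
$\alpha$, conditioned on being nonempty. This is the distribution used
in~\cite{HS}. Let $u(S)$ be the number of packets all of whose holders lie in
$S$. Then $a_i=u([N]\setminus\{i\})$ is the number of packets missing at client
$i$. The \emph{profile} of an instance is the vector
$u=(u(S))_{\emptyset\ne S\subsetneq[N]}$.

A \emph{schedule} $r\in\mathbb R^N$ lists how many packets each client
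transmits. It \emph{uses $D$ chunks} if $Dr$ is an integer vector, so that it
can be run after splitting each packet into $D$ equal chunks. In our notation
the linear program (LP) of~\cite[Theorem~1]{HS} is
\begin{equation}\label{LP}
\begin{aligned}
\text{minimize}\quad& r([N])\\
\text{subject to}\quad& r(A)\ge u(A\cup I)-u(I)
 \qquad(A\cap I=\emptyset,\ 1\le|A|\le P).
\end{aligned}
\end{equation}
The constraints with $|A|=1$ imply $r\ge0$.

\begin{definition}
The optimal value of LP~\eqref{LP} is denoted by $R^*$. A schedule is
\emph{feasible} if it satisfies the constraints of LP~\eqref{LP}. It is an
\emph{exact solution} if in addition $r([N])=R^*$.
\end{definition}

We recall why, over a large field, a schedule using $D$ chunks permits robust
recovery if and only if it is feasible. If everything sent by $I$ is erased,
the clients outside $A\cup I$ jointly lack $u(A\cup I)-u(I)$ required packets
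and can learn them only from $A$. Conversely, let $r$ be feasible and let each
client $j$ send $Dr_j$ combinations of its own chunks with indeterminate
coefficients. Fix $I$ and $i\notin I$. Take a nonempty set of chunks that $i$
needs, and let $A$ be the set of their reliable holders. There are at most
$D(u(A\cup I)-u(I))\le Dr(A)$ of these chunks, and $Dr(A)$ reliable
transmissions involve them. By Hall's theorem, the decoding matrix of $i$ has a
minor on all its columns that is a nonzero polynomial. Over a large field, one
choice of coefficients makes these minors nonzero for all $(i,I)$.

Thus $R^*$ is the minimum number of transmissions for divisible packets. If the
number $D$ of chunks is prescribed, rounding up shows that the minimum lies in
$[R^*,R^*+N/D)$.

The next definition measures the complexity of a closed form.

\begin{definition}\label{def:order}
A real function $F$ on the profile space $\mathbb R^{2^N-2}$ has \emph{order at
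most $\ell$} if every line can be partitioned into at most $\ell$ intervals
(single points allowed) on each of which $F$ is affine.
\end{definition}

Lemma~\ref{lem:order} shows that two kinds of formula have order polynomial in
$N$. The first kind sorts polynomially many affine functions of the profile, a
bounded number of times, and then evaluates an affine function that depends on
the outcome. For fixed $M$, the formulas of~\cite{CXW,HS} are of this kind. The
second kind is an expression of polynomial length in linear combinations,
maxima and minima, nested to any depth.

\section{Main Results}
Define
\[
g(T)=\max_{i\in T}\bigl(a_i-u(T\setminus\{i\})\bigr),\qquad c_I=u(I)+a(I).
\]
Let $\Y$ be the polytope of fractional matchings of size $N/L$ on the
$M$-subsets of $[N]$, and let $\mu$ be the minimum cost:
\[
\Y=\Bigl\{y\ge0:\ \sum_{I\ni i}y_I\le1\ \ (i\in[N]),\ \ \sum_Iy_I=N/L\Bigr\},
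\qquad \mu(c)=\min_{y\in\Y}c\cdot y .
\]
The uniform vector lies in $\Y$. By LP duality,
\begin{equation}\label{eq:mudual}
\mu(c)=\max\bigl\{sN/L-v([N]):\ s\in\mathbb R,\ v\ge0,\
s-v(I)\le c_I\text{ for all }I\bigr\}.
\end{equation}

\begin{theorem}[Exact Solution]\label{thm:exact}
For all $K$ and $1\le M\le N-2$, the following hold with probability at least
\begin{equation}\label{eq:prob}
1-4N\binom NM\exp\Bigl(-\frac{\alpha^6q^2K}{72P^2}\Bigr).
\end{equation}
\begin{enumerate}
\item[(a)] $R^*=\frac LP\max_w\sum_Tw_Tg(T)$, where $w\ge0$ ranges over the
fractional perfect matchings, that is, $\sum_{T\ni i}w_T=1$ for all $i$.
\item[(b)] If $N\ge ML$, then
\begin{equation}\label{eq:value}
R^*=\frac LP\bigl(a([N])-\mu(c)\bigr),
\end{equation}
and every maximizer $(s,v)$ in~\eqref{eq:mudual} gives the exact solution
\begin{equation}\label{eq:schedule}
r_i=\frac{a([N])+v([N])-s}{P}-a_i-v_i .
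\end{equation}
\item[(c)] Let $M=2$, $N\ge6$ and $k=\lceil2N/3\rceil$. Let $\sigma_j$ be the
least sum of $j$ off-diagonal entries of the matrix $(c_{\{i,i'\}})$, no two in
the same row or column. Then
\[
R^*=\frac{6a([N])-3\sigma_k+(3k-2N)(\sigma_k-\sigma_{k-1})}{2P},
\]
and some exact solution uses $2P$ chunks.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:exact}.\end{proof}

For $M=1$, a maximizer in~\eqref{eq:mudual} is obtained by taking $s$ to be a
median of the numbers $c_{\{i\}}$ and $v_i=(s-c_{\{i\}})^+$. This recovers the
value in~\cite[Theorem~4]{HS}. For fixed $M$, the bound~\eqref{eq:prob} is close
to $1$ once $K$ exceeds a large multiple of $N^2\ln N$.

The next theorem reaches much smaller $K$. Put
\[
b_i=a_i-\min_Iu(I),\qquad \delta=\max_Iu(I)-\min_Iu(I).
\]
Each $b_i$ is nonnegative, since $a_i\ge u(I)$ for $i\notin I$. Relabel the
clients so that $b_1\ge\dots\ge b_N$, breaking ties by the original labels, and
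define
\begin{gather}
\theta=\max\Bigl\{b_{Q+1},\ \min_{1\le k\le Q}\frac{Pb_1-b([k])}{P+1-k}\Bigr\},
\label{eq:theta}\\
\rho(x)=\frac1P\Bigl(x+\sum_{i=1}^N(b_i-x)^+\Bigr),\qquad
\hat r_i=\rho(\theta)-(b_i-\theta)^+ .\notag
\end{gather}
When $\theta=b_{Q+1}$, this is the schedule of~\cite[Theorem~3]{HS} with $b_i$
in place of the quantities $k_i$ used there. The second term
in~\eqref{eq:theta} takes over when that schedule would have a negative entry.

\begin{theorem}[Closed-Form Solution]\label{thm:closed}
Fix $0<\beta<\alpha$. There is a constant $C=C(\alpha,\beta)$ with the following
property. Let $K\to\infty$, and let $N$ and $M$ vary arbitrarily subject to
\[
\text{(i) } K\ge N^4\qquad\text{or}\qquad
\text{(ii) } M\le\beta N\text{ and }K\ge C\ln N .
\]
With probability tending to $1$, the schedule $\hat r$ is feasible, uses at
most $P$ chunks, and satisfies
\[
\hat r([N])\le R^*+N\delta/P .
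\]
Here $\E\delta\le2\bigl(K\binom NMq^{N-M}\bigr)^{1/2}$. If (ii) holds and
$K\le e^{(\alpha-\beta)^2N}$, then $\hat r$ is an exact solution with
probability tending to $1$.
\end{theorem}
\begin{proof}See Section~\ref{sec:closed}.\end{proof}

Throughout the range (ii), therefore, $R^*$ is determined exactly with
probability tending to $1$: by Theorem~\ref{thm:exact} if $K\ge N^4$, and by
Theorem~\ref{thm:closed} otherwise.

For fixed $M$, three sorting steps determine $\hat r([N])$ as an affine function
of the profile, so its order is polynomial in $N$. For fixed $N$ its error is
$O(\sqrt K)$ in probability. For $M\ge2$ and large $N$, no formula of polynomial
order improves on this rate.

\begin{theorem}[Limits of Closed Forms]\label{thm:lower}
For every $M\ge2$ there are $\gamma_M>0$ and $N_0$ with the following property.
For each $N\ge N_0$ and $0<\alpha<1$ there is an $\epsilon>0$ such that, for all
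sufficiently large $K$:
\begin{enumerate}
\item[(a)] If $F$ has order at most $N^{\gamma_M\ln N}$ (for $M=2$) or at most
$2^{\gamma_MN}$ (for $M\ge3$), then
\[
\Pr\bigl\{|F(u)-R^*|\ge\epsilon\sqrt K\bigr\}\ge\epsilon .
\]
The function $F$ may depend on $N$, $M$, $\alpha$ and $K$.
\item[(b)] With probability at least $\epsilon$, no exact solution uses $P$
chunks (for $M=2$), or fewer than $2^{\gamma_MN}$ chunks (for $M\ge3$).
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:lower}.\end{proof}

In~\cite{HS}, $R^*$ is identified with the minimum for $P$ chunks. Part~(b)
shows that for $M\ge2$ and large $N$ this identification holds only up to
rounding. The two quantities differ by less than $N/P$, so part~(a) applies to
both, after halving $\epsilon$. Note that part~(a) restricts formulas and not
algorithms: for fixed $M$, the programs in Theorem~\ref{thm:exact} have
polynomial size.

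\section{Proofs}
We use LP duality, the supply--demand form of Hall's theorem, and the
integrality of network flows and of totally unimodular systems; see~\cite{Sch}.
We also use Hoeffding's inequality: a sum of $n$ independent variables, each in
an interval of length $l$, exceeds its mean by $t$ with probability at most
$\exp(-2t^2/(nl^2))$.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
Let
\[
z=\frac{q(1-q^P)}{1-q^N}\ge\alpha q,\qquad \Delta=\frac{\alpha^2Kz}{6P}.
\]
Call a profile \emph{typical} if
\begin{align}
|a_i-u(I)-Kz|&\le\Delta&&\text{for all $i$ and $I$},\label{T1}\\
u(A\cup I)-u(I)&\le|A|\,(Kz/P-3\Delta)&&
\text{whenever }A\cap I=\emptyset,\ 1\le|A|<P.\label{T2}
\end{align}

\begin{lemma}\label{lem:typical}
The mean profile $\E u$ satisfies \eqref{T1} and \eqref{T2} with slack at least
$\Delta$. The random profile is typical with probability at
least~\eqref{eq:prob}.
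\end{lemma}
\begin{proof}
We have $\E u(S)=K(q^{N-|S|}-q^N)/(1-q^N)$, so $a_i-u(I)$ has mean $Kz$. For
$|A|=V$, the mean of $u(A\cup I)-u(I)$ is $Kz_V$, where
\[
z_V=\frac{\alpha\,(q^{P+1-V}+\dots+q^{P})}{1-q^N},\qquad z_P=z .
\]
The ratio $z_V/V$ increases with $V$. Let $1\le V<P$ and
$\Sigma=q+\dots+q^{P-1}$. Since $\Sigma\le(P-1)q$ and $1+\Sigma\le1/\alpha$,
\[
\frac{z_V/V}{z/P}\le\frac{P\Sigma}{(P-1)(1+\Sigma)}
=1-\frac{P-1-\Sigma}{(P-1)(1+\Sigma)}\le1-\alpha^2 .
\]
Hence $Kz_V\le V(Kz/P-6\Delta)$, and the slack in~\eqref{T2} is at least
$3V\Delta$.

Put $\zeta=\exp(-\Delta^2/(2K))$, which is at most the exponential
in~\eqref{eq:prob}. We may assume $N\zeta\le1/2$, as otherwise \eqref{eq:prob}
is negative. Each $a_i-u(I)$ is a sum of $K$ independent variables in $[-1,1]$,
so \eqref{T1} fails with probability at most $2N\binom NM\zeta$. The left side
of~\eqref{T2} is binomial, so \eqref{T2} fails with probability at most
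\[
\binom NM\sum_{V\ge1}N^Ve^{-18V^2\Delta^2/K}
\le\binom NM\sum_{V\ge1}(N\zeta)^V\le2N\binom NM\zeta .\qedhere
\]
\end{proof}

Keeping only the constraints with $|A|=P$ gives the following relaxation of
LP~\eqref{LP}, whose variables are unrestricted in sign:
\begin{equation}\label{LPred}
\text{minimize } r([N])\quad\text{subject to}\quad
r([N]\setminus T)\ge g(T)\ \text{ for all }T .
\end{equation}

\begin{lemma}\label{lem:reduce}
The value of LP~\eqref{LPred} is $\frac LP\max_w\sum_Tw_Tg(T)$. If the profile
is typical, every optimal solution of LP~\eqref{LPred} is an exact solution.
\end{lemma}
\begin{proof}
The dual maximizes $\sum_T\pi_Tg(T)$ over $\pi\ge0$ with
$\sum_{T\not\ni i}\pi_T=1$ for all $i$. Summing over $i$ gives
$\sum_T\pi_T=N/P$, and so $\sum_{T\ni i}\pi_T=L/P$ for all $i$. Conversely,
these last equations imply the dual constraints. Thus the dual solutions are
the vectors $\frac LPw$ with $w$ a fractional perfect matching, which proves
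the first claim.

Let $r$ and $\pi$ be optimal and fix $i$. Some $T\ni i$ has $\pi_T>0$. By
complementary slackness, $A=[N]\setminus T$ satisfies $r(A)=g(T)$, which is
within $\Delta$ of $Kz$ by~\eqref{T1}. For $j\in A$, the constraint for
$(A\setminus\{j\})\cup\{i\}$ gives $r(A)-r_j+r_i\ge Kz-\Delta$. Hence
$r_i\ge r_j-2\Delta$. Averaging over $j\in A$ yields
\begin{equation}\label{eq:floor}
r_i\ge(Kz-\Delta)/P-2\Delta\ge Kz/P-3\Delta .
\end{equation}
By~\eqref{T2}, $r$ satisfies all constraints of LP~\eqref{LP} with $|A|<P$.
\end{proof}

This proves part~(a). Each set $T$ consists of one receiver and $M$ unreliable
clients. The next lemma shows that the two roles can be chosen separately.

\begin{lemma}\label{lem:decouple}
If $N\ge ML$, then $\max_w\sum_Tw_Tg(T)=a([N])-\mu(c)$.
\end{lemma}
\begin{proof}
The left side is the maximum of $\sum w_{i,I}(a_i-u(I))$ over nonnegative
weights on pairs $(i,I)$ with $i\notin I$, subject to the sets $I\cup\{i\}$
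covering each client with total weight $1$. Let $x_i=\sum_Iw_{i,I}$ and
$y_I=\sum_iw_{i,I}$. The covering conditions read
\begin{equation}\label{eq:marg}
x_j=1-\sum_{I\ni j}y_I\qquad(j\in[N]).
\end{equation}
They force the total weight to be $N/L$, so $y\in\Y$. The objective equals
$\sum_ia_ix_i-\sum_Iu(I)y_I=a([N])-c\cdot y$.

It remains to show that every $y\in\Y$ arises in this way. Define $x\ge0$
by~\eqref{eq:marg}, so that $x([N])=N-MN/L=N/L$. By the supply--demand theorem,
weights on the pairs $i\notin I$ with marginals $x$ and $y$ exist if
\[
x(S)+\sum_{I\supseteq S}y_I\le N/L\qquad\text{for all nonempty }S\subseteq[N].
\]
If $|S|>M$, the sum is empty and the inequality is clear. Otherwise pick
$j\in S$. By~\eqref{eq:marg}, the left side is at most
$x(S\setminus\{j\})+1\le|S|\le M\le N/L$.
\end{proof}

Lemmas~\ref{lem:reduce} and~\ref{lem:decouple} prove~\eqref{eq:value} for every
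typical profile. The schedule~\eqref{eq:schedule} satisfies, for $i\notin I$,
\[
r([N]\setminus(I\cup\{i\}))=a_i+v_i+a(I)+v(I)-s\ge a_i-u(I).
\]
Its total is
$\frac LP\bigl(a([N])+v([N])-sN/L\bigr)=\frac LP\bigl(a([N])-\mu(c)\bigr)$. It is
therefore optimal for LP~\eqref{LPred}, and Lemma~\ref{lem:reduce} completes
part~(b). Part~(c) follows from part~(b) and the next lemma.

\begin{lemma}
For $M=2$ and $k=\lceil2N/3\rceil$, we have
$2\mu(c)=\sigma_k-(k-2N/3)(\sigma_k-\sigma_{k-1})$. Moreover,
\eqref{eq:mudual} has a maximizer with $s$ and $2v$ integral.
\end{lemma}
\begin{proof}
Consider nonnegative $N\times N$ matrices $Y$ with zero diagonal, row and column
sums at most $1$, and total $2N/3$. The maps $Y_{ij}=y_{\{i,j\}}$ and
$y_{\{i,j\}}=(Y_{ij}+Y_{ji})/2$ show that the least value of
$\sum_{i\ne j}c_{\{i,j\}}Y_{ij}$ is $2\mu(c)$. If the total is allowed to range
over $[k-1,k]$, these matrices form a flow polytope with integral vertices. So
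those of total $2N/3$ are exactly the mixtures of assignments of sizes $k-1$ and
$k$ that give weight $k-2N/3$ to size $k-1$. This proves the formula.

The dual of the matrix problem maximizes $2Ns/3-v'([N])-v''([N])$ subject to
$v',v''\ge0$ and $s-v'_i-v''_j\le c_{\{i,j\}}$ for $i\ne j$. In the variables
$s$, $v'_i$ and $s-v''_j$, each constraint bounds one variable, or the
difference of two, by an integer. Such a system is totally unimodular, so it has
an integral maximizer. Then $s$ and $v=(v'+v'')/2$ are feasible
in~\eqref{eq:mudual} and attain $\mu(c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{sec:closed}
We first solve a strengthened version of LP~\eqref{LPred}:
\begin{equation}\label{LPb}
\text{minimize } r([N])\quad\text{subject to}\quad r\ge0,\quad
r([N]\setminus T)\ge\max_{i\in T}b_i\ \text{ for all }T .
\end{equation}

\begin{lemma}\label{lem:hat}
For every instance, $\hat r$ is an optimal solution of LP~\eqref{LPb} and uses
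at most $P$ chunks.
\end{lemma}
\begin{proof}
For $x\ge b_{Q+1}$ we have $\sum_i(b_i-x)^+=\max_{0\le k\le Q}(b([k])-kx)$.
For such $x$, the inequality $x+\rho(x)\ge b_1$ therefore holds if and only if
$x\ge(Pb_1-b([k]))/(P+1-k)$ for some $0\le k\le Q$. The threshold for $k=0$ is at
least the one for $k=1$. So $\theta$ is the least $x\ge b_{Q+1}$ with
$x+\rho(x)\ge b_1$.

If $\theta=b_{Q+1}$, then $\hat r$ uses $P$ chunks. Otherwise
$\rho(\theta)=b_1-\theta$ by continuity, and $\hat r$ uses $P+1-k$ chunks, where
$k$ attains the minimum in~\eqref{eq:theta}.

\emph{Feasibility.} Since $\rho(\theta)\ge(b_1-\theta)^+$, we have $\hat r\ge0$.
Also,
\[
\hat r([N]\setminus T)=\theta+\sum_{j\in T}(b_j-\theta)^+\ge\max_{i\in T}b_i .
\]

\emph{Optimality.} Let
$G(x)=x+L\rho(x)=\frac1P\bigl(Nx+L\sum_i(b_i-x)^+\bigr)$, so that
$\hat r([N])=G(\theta)$. Since $QL<N\le(Q+1)L$, the function $G$ is nonincreasing
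for $x\le b_{Q+1}$ and increasing for $x\ge b_{Q+1}$.

Let $r$ be feasible for LP~\eqref{LPb}. Let $I$ consist of $M$ clients with the
largest entries, and let $t=r_j$ be the largest entry outside $I$. Put
$x=r([N]\setminus I)-t$, so that $r([N])\ge x+Lt$. For $i\notin I$, the
constraint for $T=I\cup\{i\}$ gives $r_i\le t+x-b_i$. For $i\in I$, the
constraint for $T=I\cup\{j\}$ gives $b_i\le x$. In both cases
\[
0\le\min\{r_i,t\}\le t-(b_i-x)^+ .
\]
Summing over $i$ gives $x+Lt\le Nt-\sum_i(b_i-x)^+$, that is, $t\ge\rho(x)$.
Taking $i=1$ gives $t\ge b_1-x$. If $x\ge\theta$ or $\theta=b_{Q+1}$, then
$r([N])\ge G(x)\ge G(\theta)$. In the remaining case $x<\theta$ and
$\rho(\theta)=b_1-\theta$, so
$r([N])\ge Lb_1-Mx>Lb_1-M\theta=G(\theta)$.
\end{proof}

Observe that $g(T)\le\max_{i\in T}b_i\le g(T)+\delta$. By the first inequality,
$\hat r$ satisfies the constraints of LP~\eqref{LP} with $|A|=P$. By the second,
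adding $\delta/P$ to each entry of an exact solution gives a feasible point of
LP~\eqref{LPb}. Hence $\hat r([N])\le R^*+N\delta/P$ for every instance. We also
record that
\begin{equation}\label{eq:rho}
P\rho(\theta)\ge\theta+(b_1-\theta)^+\ge b_1 .
\end{equation}

\begin{lemma}\label{lem:feas}
For a suitable $C$, under (i) or (ii), $\hat r$ is feasible for LP~\eqref{LP}
with probability tending to $1$.
\end{lemma}
\begin{proof}
Suppose first that $K\ge N^4$. Then $K/P^2\ge\sqrt K$ and
$N\binom NM\le4^{K^{1/4}}$, so \eqref{eq:prob} tends to $1$. For a typical
profile, every $b_i$ is within $\Delta$ of $Kz$. By~\eqref{eq:rho} and
$\theta\ge b_{Q+1}$, the schedule $\hat r$ then satisfies~\eqref{eq:floor}, and
\eqref{T2} gives the remaining constraints.

Suppose now that (ii) holds and $K<N^4$. Then $N\to\infty$ and $P\to\infty$. Put
$\gamma=(\alpha-\beta)/4$. Choose $\varepsilon>0$ and an integer $h\ge3$ with
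\[
2\varepsilon\le\gamma(q-\varepsilon),\qquad 3\varepsilon\le\alpha q,\qquad
q^h\le\varepsilon,
\]
and set $C=h/\varepsilon^2$. Let $H=\{Q+1,\dots,N\}$ in the sorted labelling. Then
$|H|\ge NM/L\ge N/2$, and $\hat r_i=\rho(\theta)$ for $i\in H$. Let $\omega(B)$
be the number of packets missing at all clients of $B$. Consider the events
\begin{itemize}
\item[$E_1$:] $|\omega(B)-q^{|B|}K|\le\varepsilon K$ whenever $1\le|B|\le h$;
\item[$E_2$:] every packet has at least $(\alpha-2\varepsilon)|H|$ holders in $H$.
\end{itemize}

We estimate their probabilities without the conditioning that each packet has a
holder. Since $E_2$ implies that condition, restoring it can only increase
$\Pr(E_1\cap E_2)$. The event $E_1$ fails with probability at most
$2N^he^{-2\varepsilon^2K}\le2e^{-\varepsilon^2K}$. Next, condition on the number of
packets held by each client, and suppose that these numbers are all at least
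$(\alpha-\varepsilon)K$, as they are on $E_1$. They determine $H$, and the
clients' packet sets are then independent uniform subsets of the given sizes. So
$E_2$ fails with conditional probability at most
$Ke^{-2\varepsilon^2|H|}\le N^4e^{-\varepsilon^2N}$. Hence
$\Pr(E_1\cap E_2)\to1$.

Assume $E_1\cap E_2$. Since $2\varepsilon\le\gamma$, for large $N$ we have
\[
(\alpha-2\varepsilon)|H|-M\ge\frac ML\bigl((\alpha-2\varepsilon)N-M-1\bigr)
\ge\frac{3\gamma N-1}{2}\ge\gamma N .
\]
Thus every packet has at least $M+\gamma N$ holders in $H$. In particular, all
$u(I)$ vanish and $b=a$. The constant schedule $K/P$ is feasible for
LP~\eqref{LPb}, so $|H|\rho(\theta)\le\hat r([N])\le NK/P$. Together
with~\eqref{eq:rho}, this gives
\[
(q-\varepsilon)K/N\le\rho(\theta)\le2K/P .
\]

Take a constraint $(A,I)$ with $|A|<P$ and let $B=[N]\setminus(A\cup I)$, so
that $|B|\ge2$. We must show $\hat r(A)\ge\omega(B)$. If $|B|<h$, pick $i\in B$.
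The constraint of LP~\eqref{LPb} for $T=I\cup\{i\}$ gives, for large $P$,
\[
\hat r(A)\ge a_i-h\rho(\theta)\ge(q-2\varepsilon)K\ge(q^2+\varepsilon)K\ge\omega(B).
\]
If $|B|\ge h$, then $\omega(B)\le2\varepsilon K$, by $E_1$ applied to an
$h$-subset of $B$. As $\hat r\ge0$, we may assume $\omega(B)\ge1$. A packet
missing throughout $B$ has all its holders in $A\cup I$, so
$|A\cap H|\ge\gamma N$. Therefore
\[
\hat r(A)\ge\gamma N\rho(\theta)\ge\gamma(q-\varepsilon)K\ge2\varepsilon K
\ge\omega(B).\qedhere
\]
\end{proof}

It remains to bound $\delta$. The variables $u(I)$ are binomial, with a common
mean $\bar u$ and variance at most $Kq^{N-M}$. The bound on $\E\delta$ follows
from $\delta\le2\bigl(\sum_I(u(I)-\bar u)^2\bigr)^{1/2}$ and Jensen's inequality.
Finally, $\delta>0$ requires a packet with at most $M$ holders, and conditioning
on a nonempty holder set only makes this less likely. For $M\le\beta N$ we obtain
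$\Pr\{\delta>0\}\le Ke^{-2(\alpha-\beta)^2N}$. This is at most $1/K$ when
$K\le e^{(\alpha-\beta)^2N}$, which completes the proof of
Theorem~\ref{thm:closed}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We show that $\mu$ has many linear pieces along some line, and then that the
random fluctuations of the profile come close to each of them with probability
bounded away from zero. First we justify the remarks after
Definition~\ref{def:order}.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] Suppose that $F$ is evaluated in $d$ rounds, each testing the signs
of at most $n$ affine functions chosen from the earlier outcomes, and that its
value is an affine function determined by all the outcomes. Then $F$ has order
at most $(2n+1)^d$.
\item[(b)] Suppose that $F$ is an expression tree with $n$ affine leaves, whose
operations are binary sums, binary maxima and multiplication by nonzero real
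constants. Then $F$ has order at most $n^7$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), each round cuts an interval into at most $2n+1$ intervals.

For (b) we use induction and Brent's balancing argument~\cite{Bre}. If $n\ge2$,
some subtree $G$ has between $n/3$ and $2n/3$ leaves. Every node on the path from
$G$ to the root computes a function of the form
\[
\min\{\max\{tG+B,\,B_-\},\,B_+\},\qquad B_-\le B_+ .
\]
Here $t$ is a constant, and each of $B,B_-,B_+$ is $0$, $\pm\infty$, or an
expression that uses each leaf outside $G$ at most once. Indeed, this holds at
$G$ with $t=1$, $B=0$ and $B_\pm=\pm\infty$. A sum adds its other argument to $B$
and $B_\pm$. A maximum is applied to $B_\pm$. A scalar multiplies $t$, $B$ and
$B_\pm$, exchanging $B_-$ and $B_+$ if it is negative.

By induction, a line splits into at most $4(2n/3)^7$ intervals on which $G$, $B$
and $B_\pm$ are all affine or infinite. On each of them $F$ has at most three
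pieces, and $12(2/3)^7<1$.
\end{proof}

A \emph{packing system of degree $M$} has nonnegative variables and
constraints stating that the sum of a nonempty set of variables is at most $1$,
or equal to $1$. We require that the system be solvable, that each variable occur
in at least one and at most $M$ constraints, and that no two variables occur in
the same set of constraints.

\begin{lemma}\label{lem:embed}
If a packing system of degree $M$ has $\nu$ variables and $N\ge ML\nu$, then its
solution polytope is a coordinate projection of a face of $\Y$.
\end{lemma}
\begin{proof}
Assign a different client to each constraint. For a variable $e$, let $I_e$
consist of the clients of its constraints, padded to size $M$ with clients used
nowhere else. The sets $I_e$ are distinct, and their union $U$ has at most
$M\nu\le N/L$ elements. Consider the face of $\Y$ on which $y_I=0$ for every $I$
that meets $U$ and is not some $I_e$, and on which $\sum_{I\ni i}y_I=1$ for the
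clients $i$ of the equality constraints. On this face, the coordinates $y_{I_e}$
solve the system.

Conversely, a solution of the system has entries at most $1$, and so has total
at most $\nu\le N/L$. Spread the remaining weight, at most $N/L$, evenly over the
$M$-subsets of $[N]\setminus U$. That set has at least $MN/L\ge M$ elements, so
each of them is covered with weight at most $1$. The resulting point lies in the
face.
\end{proof}

For $M=2$ we need the following theorem of Carstensen~\cite{Car}; see
also~\cite{MS} and~\cite[Theorem~1]{GR}. \emph{For all large $n$ there is a
directed acyclic graph on $n$ vertices, with a source, a sink, and arc lengths
that are affine functions of a real parameter $\lambda$, such that the length of
a shortest source--sink path has $n^{\Omega(\log n)}$ linear pieces as a function
of $\lambda$.}

\begin{lemma}\label{lem:hard}
Fix $M\ge2$ and let $N$ be large.
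\begin{enumerate}
\item[(a)] There are numbers $\lambda_1<\dots<\lambda_p$ and integer cost vectors
$d_j=d+\lambda_jd'$ such that no three of the points $(\lambda_j,\mu(d_j))$ are
collinear. Here $p=N^{\Omega(\log N)}$ for $M=2$, and $p=2^{\Omega(N)}$ for
$M\ge3$.
\item[(b)] Some vertex $\hat y$ of $\Y$ has a coordinate $\hat y_J$ equal to
$1/2$ if $M=2$, and equal to $2^{-n}$ with $n=\Omega(N)$ if $M\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct packing systems with a linear objective, depending affinely
on $\lambda$, whose minimum $\varphi(\lambda)$ has $p$ linear pieces.

\emph{The case $M=2$.} Take Carstensen's graph with
$n=\lfloor\sqrt{N/6}\rfloor$, and delete any arcs entering the source or leaving
the sink. Use one variable for each arc and one for each inner vertex. Require
the flow out of the source and the flow into the sink to equal $1$. At an inner
vertex, require both the inflow and the outflow to equal $1$ minus the variable
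of that vertex. This is a packing system of degree $2$ with at most $n^2$
variables. The graph is acyclic, so the arc variables range over the convex hull
of the source--sink paths. Taking the arc lengths as objective gives the required
$\varphi$. For (b) we use instead the system $y_1+y_2=y_2+y_3=y_1+y_3=1$, whose
only solution is $(\frac12,\frac12,\frac12)$.

\emph{The case $M\ge3$.} Let $n$ be the largest integer with $ML(5n+2)\le N$.
Take variables $x_k,\bar x_k$ for $0\le k\le n$, subject to $x_k+\bar x_k=1$. For
$1\le k\le n$ take further variables $f_k,f'_k,\bar f_k$, subject to
\begin{gather*}
f_k+\bar f_k=1,\qquad f'_k+\bar f_k=1,\qquad f_k+f'_k+\bar x_k=1,\\
f_k+\bar x_{k-1}\le1,\qquad f'_k+x_{k-1}\le1 .
\end{gather*}
This is a packing system of degree $3$, hence of degree $M$, with $5n+2$
variables. It forces $f_k=f'_k=x_k/2$, and is equivalent to
\[
0\le x_0\le1,\qquad 0\le x_k\le\tau(x_{k-1})\quad(1\le k\le n),\qquad
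\text{where }\tau(x)=\min\{2x,2-2x\}.
\]
Let $\psi_n(x)$ be the maximum of $\sum_{k=1}^n4^{-k}x_k$ given $x_0=x$. We claim
that $\psi_n$ is the piecewise linear interpolant of $x-x^2$ at the multiples of
$2^{-n}$. This holds for $\psi_0=0$. By induction, $t+\psi_{n-1}(t)$ interpolates
$2t-t^2$ and so increases on $[0,1]$. Therefore
\[
\psi_n(x)=\tfrac14\max_{0\le t\le\tau(x)}\bigl(t+\psi_{n-1}(t)\bigr)
=\tfrac14\bigl(\tau(x)+\psi_{n-1}(\tau(x))\bigr).
\]
The map $\tau$ sends each grid interval of length $2^{-n}$ affinely onto one of
length $2^{1-n}$, and $(2\tau(x)-\tau(x)^2)/4=x-x^2$. This proves the claim.
Since $x-x^2$ is strictly concave, the minimum of
$\lambda x_0-\sum_{k=1}^n4^{-k}x_k$ has $2^n+1$ linear pieces, one for each grid
value of $x_0$. For a suitable $\lambda$, every minimizer has $x_0=2^{-n}$, so
some vertex does.

\emph{Transfer to $\Y$.} Apply Lemma~\ref{lem:embed}. A vertex of the projection
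of a face is the image of a vertex of $\Y$, which proves (b). For (a), pick a
rational $\lambda_j$ in the interior of each piece of $\varphi$. By concavity, no
three of the points $(\lambda_j,\varphi(\lambda_j))$ are collinear. Extend the
objective by zeros to all $M$-sets, and add a large multiple of a cost vector
whose set of minimizers over $\Y$ is the face. As $\Y$ has finitely many vertices,
this gives $d,d'$ such that $\mu(d+\lambda_jd')-\varphi(\lambda_j)$ does not
depend on $j$. The function $\mu$ is continuous and positively homogeneous. We may
therefore perturb $d,d'$ to rational vectors and then scale them so that all $d_j$
are integral, without creating a collinear triple.
\end{proof}

From now on $N\ge ML$, $M$ and $\alpha$ are fixed, and constants may depend on
them. Put $m=\lfloor\sqrt K\rfloor$. For a constant $\eta>0$, let $W$ be the set of
integer vectors $u$ with $\|u-\E u\|_\infty\le\eta m$. A cost vector is regarded as
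a vector in profile space that vanishes outside the $M$-sets. Since $M\le N-2$,
adding it to a profile leaves every $a_i$ unchanged.

\begin{lemma}\label{lem:shift}
Fix $\eta$, $\Gamma$ and $p$. There is an $\epsilon'>0$ such that the following
holds for all large $K$ and all integer vectors $e_1,\dots,e_p$ with
$\|e_j\|_\infty\le\Gamma m$. Every $u+e_j$ with $u\in W$ is the profile of an
instance and is typical. Any set of profiles that meets $\{u+e_1,\dots,u+e_p\}$
for each $u\in W$ has probability at least $\epsilon'$.
\end{lemma}
\begin{proof}
For nonempty $S$, let $n_S$ count the packets whose holder set is exactly $S$.
The vector $(n_S)$ is multinomial with fixed positive cell probabilities. We have
$u(S)=\sum_{S'\subseteq S}n_{S'}$ and $u([N])=K$. By M\"obius inversion, integer
vectors $u$ correspond bijectively to integer vectors $(n_S)$ with sum $K$.

An integer vector within $(\eta+\Gamma)m$ of $\E u$ thus has
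$n_S=\E n_S+O(\sqrt K)>0$ for all $S$, so it is the profile of an instance. It is
typical by the first claim of Lemma~\ref{lem:typical}, because $\Delta=\Theta(K)$.
By Stirling's formula its probability is $\Theta(m^{-(2^N-2)})$, uniformly over
these vectors. The set in the statement contains at least
$|W|/p=\Omega(m^{2^N-2})$ of them.
\end{proof}

By symmetry, $\E c_I$ is a number $\bar c$ independent of $I$. For $u\in W$ and a
cost vector $e$, the costs associated with the profile $u+e$ are therefore
\begin{equation}\label{eq:cost}
c=\bar c\,\mathbf 1+e+\xi,\qquad\|\xi\|_\infty\le L\eta m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\lambda_j$ and $d_j$ from Lemma~\ref{lem:hard}(a). Choose $\gamma_M$ so
small that, for large $N$, the order of $F$ is less than $p/2$. Since no triple
is collinear, there is a $\kappa>0$ such that every affine function of $\lambda$
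differs from $\mu(d_j)$ by at least $\kappa$ at one of any three points
$\lambda_j$. Set $\eta=\kappa/(2N)$ and $e_j=md_j$.

Fix $u\in W$. The profiles $u+md_j$ are typical, so \eqref{eq:value} applies to
them. Every point of $\Y$ has total weight $N/L$. Hence~\eqref{eq:cost} gives
\[
\Bigl|\frac PL R^*(u+md_j)-\Lambda+m\mu(d_j)\Bigr|\le N\eta m=\frac{\kappa m}2,
\]
where $\Lambda=a([N])-\bar cN/L$ does not depend on $j$. These $p$ profiles lie on
a line, so three of them lie in one interval on which $F$ is affine. On that
interval,
\[
\lambda\mapsto\frac1m\Bigl(\Lambda-\frac PLF\bigl(u+m(d+\lambda d')\bigr)\Bigr)
\]
is affine. It differs from $\mu(d_j)$ by at least $\kappa$ at one of the three
points. At that point
\[
|F(u+md_j)-R^*(u+md_j)|\ge\frac{L\kappa m}{2P}.
\]
By Lemma~\ref{lem:shift}, the profiles with such an error have probability at
least $\epsilon'$. Neither $\kappa$ nor $\epsilon'$ depends on $F$ or $K$.
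\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\hat y$ and $J$ from Lemma~\ref{lem:hard}(b). The cost vectors whose unique
minimizer over $\Y$ is $\hat y$ form a nonempty open cone. Choose an integer
vector $d$ and an $\eta>0$ such that the cone contains all vectors within
$2L\eta$ of $d$ in the maximum norm. Let $e_1=md$, and let $e_2$ be $md$ with its
coordinate $J$ increased by $1$.

For large $K$ and $u\in W$, \eqref{eq:cost} shows that $\hat y$ is a minimizer for
both $u+e_1$ and $u+e_2$. By~\eqref{eq:value},
\[
R^*(u+e_1)-R^*(u+e_2)=L\hat y_J/P .
\]
If an exact solution uses $D$ chunks, then $DR^*$ is an integer. For $M=2$, the
two values of $PR^*$ differ by $3/2$, so one of the two profiles has no exact
solution using $P$ chunks. For $M\ge3$, suppose that the two profiles have exact
solutions using $D_1$ and $D_2$ chunks. Then $D_1D_2L/(2^nP)$ is a positive
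integer. Since $P\ge L$, we get $\max\{D_1,D_2\}\ge2^{n/2}$, which is at least
$2^{\gamma_MN}$ if $\gamma_M$ is small enough. In both cases
Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\end{document}
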